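# The price of anticipation in backward scenario tree construction

Claude

*Autonomous unpublished manuscript*

**Abstract** The backward and forward algorithms of Heitsch and Römisch generate scenario trees by recursive scenario reduction and have similar $L_r$-error estimates. We show that their errors in optimal values differ exponentially in the worst case, because the backward algorithm lets a node depend on the future of a scenario. For a three-stage linear program with independent inputs, the optimal values of backward trees fail to converge when the tolerances tend to zero according to the proposed geometric rule. This contradicts the backward part of the published convergence result. We then determine what the best tolerances can achieve. Consider processes in the unit cube with Lipschitz transition kernels, Lipschitz costs with deterministic constraints, Euclidean distances and exact reduction steps. For any fixed number $T\ge3$ of stages and dimension $d$, the worst-case error of the best backward tree with $N$ scenarios has exact order $\log\log N/\log N$. The forward algorithm achieves $O(N^{-1/(d(T-1))})$.

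**Keywords** Stochastic programming · Multistage · Scenario tree · Scenario reduction · Nonanticipativity · Lower bound

**Mathematics Subject Classification** 90C15

## 1 Introduction

A multistage stochastic program is driven by a process $\xi=\{\xi_t\}_{t=1}^T$ in $\mathbb R^d$ whose first value is known. We omit this value, write $\xi^t:=(\xi_2,\dots,\xi_t)$, and let $\mathcal F_t(\xi)$ be the $\sigma$-field generated by $\xi^t$. We consider programs

$$v(\xi):=\inf\{\mathbb E f(\xi,x):\ x\in X,\ x_t\text{ is }\mathcal F_t(\xi)\text{-measurable},\ t=1,\dots,T\},\tag{1}$$

where $X$ is a nonempty compact set and $f$ is continuous and 1-Lipschitz in $\xi$. Up to scaling, these include linear programs with random costs and bounded feasible sets. For computations, $\xi$ is replaced by a scenario tree $\xi_{\rm tr}$. If the tree is generated without regard to $f$ and $X$, its natural error is

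$$e(\xi,\xi_{\rm tr}):=\sup_{f,X}|v(\xi)-v(\xi_{\rm tr})|.$$

Heitsch and Römisch [8] study two such generators. Both start from a discrete approximation $\hat\xi$ and apply scenario reduction [3,7] once per stage, with a tolerance $\varepsilon_t$. The backward algorithm, which originates in [6], begins at $t=T$, and the forward algorithm begins at $t=2$. Both satisfy $\|\hat\xi-\xi_{\rm tr}\|_r\le\sum_t\varepsilon_t$. For both, convergence of optimal values is asserted in [8, Proposition 5.4] on the basis of the stability theory of [9]. The choice of the backward tolerances is left open in [8, Sect. 4.1]. The experiments there use $\varepsilon_t=q\varepsilon_{t+1}$ with $q\in(0,1)$ [8, (42)].

It is known that closeness in $L_r$ alone does not control optimal values [9]. This is one motivation for the nested distance [12], in which polynomial rates are available for stagewise quantization [13] and for adapted empirical measures [1]. Limits of a single reduction step are studied in [14], and [2] gives an example in which the grouping of least distance is not the best one for a given program. These works do not analyze the backward recursion, and we know of no earlier lower bound for it.

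The present paper determines how far the guarantees for the backward algorithm can be improved. Let $\mathcal P$ be the class of processes with values in $[0,1]^{d(T-1)}$ that have the following property: the conditional distribution $P_t(y)$ of $\xi_{t+1}$ given $\xi^t=y$ has a version, defined on the whole cube, that is 1-Lipschitz in $y$ for the Kantorovich metric $\ell_1$. Put

$$E_N:=\sup_{\xi}\ \min_{\xi_{\rm tr}}\ e(\xi,\xi_{\rm tr}).$$

Here $\xi$ ranges over the finitely valued members of $\mathcal P$. The minimum is taken over all backward trees with at most $N$ scenarios that are built from $\hat\xi=\xi$ by exact reduction in the Euclidean norm. Thus there is no initial error, every reduction problem is solved to optimality, and the tolerances are chosen in hindsight. Our main result is that, for all fixed $T\ge3$, $d\ge1$, $r\ge1$ and all large $N$,

$$c\,\frac{\log\log N}{\log N}\le E_N\le C\,\frac{\log\log N}{\log N}.\tag{2}$$

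Accuracy $\delta$ therefore requires $\exp(\Theta(\delta^{-1}\log\delta^{-1}))$ scenarios in the worst case. The forward algorithm needs $O(\delta^{-d(T-1)})$.

Section 2 collects facts on scenario reduction. Section 3 shows that the geometric rule does not give convergence, whether exact reduction or one of the greedy heuristics of [8] is used. Section 4 rules out all positive tolerances chosen independently of the data, for exact reduction, and proves the lower bound in (2). Section 5 proves the upper bound.

## 2 Scenario reduction and backward trees

Throughout, $r\ge1$ is fixed, $|\cdot|$ is the Euclidean norm and $\|\xi\|_r:=(\mathbb E|\xi|^r)^{1/r}$. The letters $c,C$ denote positive constants depending only on $r$, $T$ and the dimension.

Let $\nu$ be a finitely supported probability measure on $\mathbb R^D$. For a nonempty set $A\subseteq\operatorname{supp}\nu$ of *centres*, put

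$$\Phi(A):=\int\operatorname{dist}(x,A)^r\,\nu(dx).$$

Every point is *served* by a nearest centre, with ties broken arbitrarily. The *gain* of $z\in\operatorname{supp}\nu$ is $\Phi(A)-\Phi(A\cup\{z\})$. The *loss* of $a\in A$ is $\Phi(A\setminus\{a\})-\Phi(A)$, which is infinite if $A=\{a\}$. Gains and losses do not increase when $A$ grows. We call $A$ *$\lambda$-balanced* if all gains are at most $\lambda$ and all losses are at least $\lambda$.

We call $A$ *optimal* if it minimizes $\Phi$ among the sets of its cardinality. Exchanging $a$ for $z$ changes $\Phi$ by at most the loss of $a$ minus the gain of $z$. Hence an optimal set is $\lambda$-balanced for some $\lambda>0$. If $|A|\ge2$, the least loss is such a $\lambda$. Comparisons of this kind are standard in quantization theory [5].

We consider three ways of meeting a tolerance $\Phi(A)\le\varepsilon^r$.

- *Exact reduction* takes an optimal set of the least possible cardinality.
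- *Backward reduction* [8, Algorithm 2.2] starts from the support and deletes a centre of least loss as long as the tolerance remains satisfied.
- *Forward selection* [8, Algorithm 2.3] starts from the best single centre and adds a point of largest gain until the tolerance is met.

The backward tree construction [8, Algorithm 4.2] can be written as follows, with equal histories identified. Set $Y_{T+1}:=\hat\xi$. For $t=T,\dots,2$, let $U_t$ be the truncation of $Y_{t+1}$ to the stages $2,\dots,t$, and let $\nu_t$ be its distribution. Reduce $\nu_t$ with tolerance $\varepsilon_t$ to a set $A_t$. Let $Y_t$ be the centre serving $U_t$, and let $\xi_{{\rm tr},t}$ be the last component of $Y_t$. The tree has at most $|A_T|$ distinct scenarios, and $\xi_{\rm tr}^t$ is a function of $Y_t$. By [8, Theorem 4.1],

$$\|\hat\xi-\xi_{\rm tr}\|_r\le\sum_{t=2}^T\|U_t-Y_t\|_r.\tag{3}$$

Our lower bounds use only very simple programs. For $T=3$, $d=1$ and an affine function $b$, let

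$$v_b(\xi):=\min\{\mathbb E[b(\xi)x_2]:\ 0\le x_2\le1,\ x_2\text{ is }\mathcal F_2(\xi)\text{-measurable}\}=-\mathbb E\big[\mathbb E[b(\xi)\mid\xi_2]^-\big].\tag{4}$$

Adding the constraint $x_3=x_2$ puts (4) in the linear form [8, (1)]. We always have $|\nabla b|\le\sqrt2$, so that $|v_b(\xi)-v_b(\xi_{\rm tr})|\le\sqrt2\,e(\xi,\xi_{\rm tr})$.

We call $\nu$ a *line measure* if it is carried by one or two segments of length at most 1 in the unit square, where points of the same segment are always closer than points of different segments.

**Lemma 2.1** *Let $\lambda>0$.*

*(a) Let all gains be at most $\lambda$. If $G\subseteq\operatorname{supp}\nu$ has diameter at most $H$ and $\nu(G)H^r>\lambda$, then $\operatorname{dist}(G,A)<2H$. If, moreover, $G$ has distance at least $2H$ from the rest of the support, then $G$ is served by centres in $G$.*

*(b) If $\nu$ is a line measure and all gains are at most $\lambda$, then $\Phi(A)\le C\lambda^{r/(r+1)}$.*

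*(c) If $\nu$ is a line measure, $A$ meets each segment and all losses are at least $\lambda$, then a subsegment $I$ contains at most $2+2(\nu(I)/\lambda)^{1/(r+1)}$ centres.*

*Proof* (a) If $\operatorname{dist}(G,A)\ge2H$, any point of $G$ has gain at least $\nu(G)(2^r-1)H^r>\lambda$. The second assertion follows.

(b) We may assume $\lambda\le1$. Divide each segment into $j$ equal parts and add to $A$ one support point from each part of positive mass. This gives $\Phi(A)\le j^{-r}+2j\lambda$. Take $j=\lceil\lambda^{-1/(r+1)}\rceil$.

(c) Let $a_1,\dots,a_k$ be the centres in $I$, in order. For $1<i<k$, let $l_i$ and $m_i$ be the length and mass of the open segment from $a_{i-1}$ to $a_{i+1}$. The loss of $a_i$ is at most $m_il_i^r$, while $\sum m_i\le2\nu(I)$ and $\sum l_i\le2$. Hölder's inequality yields $(k-2)\lambda^{1/(r+1)}\le2\nu(I)^{1/(r+1)}$. □

## 3 Failure of convergence

Let $T=3$ and $d=1$. Let $\xi_2$ be uniform on $(0,1)$, and let $\xi_3\in\{0,1\}$ be independent of it with $\mathbb P(\xi_3=1)=p\le\frac12$. Obtain $\hat\xi^{(k)}$ by rounding $\xi_2$ to the midpoint of its dyadic interval of length $2^{-k}$. For $b(\xi):=\xi_3-p$ we have $v_b(\xi)=v_b(\hat\xi^{(k)})=0$. A decision maker who knew $\xi_3$ in advance would attain $-p(1-p)$. If $p$ is small, the backward tree attains almost as much.

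**Theorem 3.1** *Let $\varepsilon_2\le M\varepsilon_3$ and $2^{-k}\le\varepsilon_3<p^{1/r}$. Let $\xi_{\rm tr}$ be a backward tree built from $\hat\xi^{(k)}$ with any of the three reduction methods. Then*

$$v_b(\xi_{\rm tr})\le-p\Big(1-C\sqrt{(M+2)\big(\varepsilon_3+p^{1/(r+1)}\big)}\Big).$$

*Proof* The measure $\nu_3$ is a line measure on the lines $\xi_3=0$ and $\xi_3=1$. Since $\varepsilon_3^r<p$, the set $A_3$ meets both lines, and so $\xi_{{\rm tr},3}=\xi_3$. Let $k_1$ be the number of its centres on line 1. We claim that

$$k_1\le C\big(1+p^{1/(r+1)}/\varepsilon_3\big).\tag{5}$$

For exact or backward reduction, let $\lambda$ be the least loss in $A_3$. No further centre can be deleted, so $\varepsilon_3^r<\Phi(A_3)+\lambda$. In the exact case, Lemma 2.1(b) gives $\Phi(A_3)\le C\lambda^{r/(r+1)}$. In the backward case, each deletion cost at most $\lambda$. By Lemma 2.1(c), it also cost at most $Cj^{-r-1}$ when $j$ centres were present. Thus again

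$$\Phi(A_3)\le\sum_j\min\{\lambda,Cj^{-r-1}\}\le C\lambda^{r/(r+1)}.$$

As $\lambda\le C$, we obtain $\lambda\ge c\varepsilon_3^{r+1}$ in both cases. Lemma 2.1(c) now implies (5).

For forward selection, let $\lambda$ be the gain of the last point selected. All earlier gains were at least $\lambda$. Lemma 2.1(b), applied before the last selection, gives $\lambda\ge c\varepsilon_3^{r+1}$. While line 0 has no centre we have $\Phi\ge\frac12$, and each selection gains at least $c$. So at most $C$ centres lie on line 1 when both lines have first been met.

From then on the lines do not interact. Let $p\varphi_j$ be the contribution of line 1 to $\Phi$ after $j$ further selections on that line. Lemma 2.1(b) for the normalized restriction of $\nu_3$ gives $\varphi_j-\varphi_{j+1}\ge c\varphi_j^{1+1/r}$, and hence $\varphi_j\le Cj^{-r}$. If there are at least $2j$ further selections, then $j\lambda\le Cpj^{-r}$. This proves (5).

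Let $Z$ be the set of values of $\xi_{{\rm tr},2}$ that occur together with $\xi_3=1$. Then $|Z|\le k_1$. Moreover, $\mathbb E|\xi_2-\xi_{{\rm tr},2}|\le\delta:=(M+2)\varepsilon_3$. For every $u>0$,

$$\mathbb P(\xi_{{\rm tr},2}\in Z)\le\mathbb P(\operatorname{dist}(\xi_2,Z)\le u)+\delta/u\le2k_1u+\delta/u.$$

The best $u$ gives the bound $2\sqrt{2k_1\delta}$. The decision that equals 0 on $Z$ and 1 elsewhere has cost $-p\,\mathbb P(\xi_{{\rm tr},2}\notin Z)$. Inserting (5) completes the proof. □

**Corollary 3.2** *For every $M$ there is $p>0$ with the following property. Let the tolerances be positive, nonincreasing and tending to zero, with $\varepsilon_2^{(n)}\le M\varepsilon_3^{(n)}$. Let $(k_n)$ be nondecreasing with $2^{-k_n}\le\varepsilon_3^{(n)}$. Then the backward trees built from $\hat\xi^{(k_n)}$ satisfy*

$$\limsup_{n\to\infty}v_b(\xi_{\rm tr}^{(n)})\le-p/2<0=v_b(\xi).$$

*Proof* Choose $p$ with $C^2(M+2)p^{1/(r+1)}\le\frac14$ in Theorem 3.1. □

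The geometric rule is covered by $M=1$. For $r>1$, all hypotheses of [8, Proposition 5.4] hold here. Only costs are random, decisions are bounded, recourse is relatively complete and a solution exists. The discretizations converge in $L_r$, and their filtrations are nondecreasing and contained in that of $\xi$. That proposition is therefore false for the backward algorithm.

Its proof uses the inclusion $\mathcal F_t(\xi_{\rm tr})\subseteq\mathcal F_t(\hat\xi)$ of [8, Proposition 5.1], which fails as well. The centre serving a scenario in step 3 depends on $\hat\xi_3$, and this centre determines the second-stage node.

## 4 Lower bounds for arbitrary tolerances

One might hope to avoid this effect by taking $\varepsilon_3$ much smaller than $\varepsilon_2$. However, an arbitrarily small displacement in step 3 can carry mass across a cell boundary of step 2. In this section all reductions are exact and $\hat\xi=\xi$.

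### 4.1 A process with eight scenarios

**Example 4.1** Let $0<2\varepsilon_3<\varepsilon_2\le1/25$. Put $\eta:=\varepsilon_3/2$ and $h:=\eta+5^{1/r}\varepsilon_2<\frac14$. Let $\xi_2$ take each outer value $\frac12\pm h$ with probability $\frac25$ and each inner value $\frac12\pm\eta$ with probability $\frac1{10}$. Let $\xi_3\in\{0,1\}$ with $\mathbb P(\xi_3=1\mid\xi_2)=\xi_2$. Then $\xi\in\mathcal P$, and $v_b(\xi)=0$ for $b(\xi):=\xi_3-\xi_2$.

On each line, step 3 must retain both outer points and an inner point, since otherwise $\Phi\ge\frac1{10}(h-\eta)^r>\varepsilon_3^r$. These six points suffice. The heavier inner point is retained, namely $\frac12-\eta$ on line 0 and $\frac12+\eta$ on line 1.

Step 2 retains exactly the two outer points. They give $\Phi=\varepsilon_2^r$, while omitting one of them costs at least twice as much. The inner scenarios therefore go to the left node if $\xi_3=0$ and to the right node if $\xi_3=1$. Choosing $x_2=1$ at the left node only gives $v_b(\xi_{\rm tr})\le-\frac1{10}(\frac12-h)\le-\frac1{40}$.

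**Corollary 4.2** *Let $T=3$ and $d=1$. For all sufficiently small $\varepsilon_2,\varepsilon_3>0$ there is a finitely valued $\xi\in\mathcal P$ whose backward tree satisfies $e(\xi,\xi_{\rm tr})\ge c$.*

*Proof* If $\varepsilon_2>2\varepsilon_3$, use Example 4.1. Otherwise use Theorem 3.1 with $M=2$ and a small fixed $p$, taking $\hat\xi^{(k)}$ as the process. □

### 4.2 Tolerances chosen in hindsight

To defeat all tolerances with one process, we repeat Example 4.1 on many scales. The outer points are replaced by recursive clusters, so that the same mass can be used on several scales.

**Theorem 4.3** *For every sufficiently large $N$ there is a finitely valued $\xi\in\mathcal P$ such that every backward tree with at most $N$ distinct scenarios, built by exact reduction with any tolerances, satisfies*

$$e(\xi,\xi_{\rm tr})\ge c\,\frac{\log\log N}{\log N}.$$

*The error is witnessed by a linear program of the form (4).*

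*Proof* It suffices to treat $T=3$ and $d=1$, since we may prepend deterministic stages and add zero coordinates. Let $n$ be the least integer with $n^{n^2/2}\ge N^{r+2}$. Then $n\to\infty$ and $n^2\le C\log N/\log\log N$. We prove an error of at least $c/n^2$. All estimates are for large $N$.

*The process.* Put $u_j:=n^{-3/2-j/6}$. A *cluster* has an index $j$, a mass $m$, a midpoint $z$ and a depth. Its *spacing* is $h:=(u_j/m)^{1/r}$. A cluster of depth 0 is an atom at $z$. A cluster of positive depth consists of

- an *anchor*, which is an atom of mass $10m/n$ at $z$;
- two *pairs*, at $z-\frac52h\pm\eta$ and $z+\frac52h\pm\eta$, each of the four atoms having mass $m/(2n)$;
- eight *children*, which are clusters of index $j+3$, mass $m':=(1-12/n)m/8$ and depth one less, with midpoints $z+kh$, $1\le|k|\le4$.

A child has spacing $h'=\theta h$, where $\theta^r=8n^{-1/2}/(1-12/n)\to0$.

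Take $3n$ top clusters of depth $n+1$ and mass $1/(6n)$, with indices $3nk+k'$ for $0\le k<n$ and $0\le k'\le2$. The sum of their spacings tends to zero. We place them so that their intervals $[z-6h,z+6h]$ are disjoint and lie in $[\frac34,\frac78]$. Choose $\eta\in(0,N^{-3}]$ smaller than $\theta$ times every spacing. Each cluster is then symmetric, lies in $[z-5h,z+5h]$, and is the only mass in $[z-6h,z+6h]$. Considering the generations $0,\dots,n-1$, we see:

(∗) For every $0\le j<3n^2$ there is a family of disjoint clusters of index $j$ and depth at least 2 whose total mass is at least $(1-12/n)^n/(6n)\ge c/n$.

The distribution $\mu$ of $\xi_2$ consists of the top clusters and of mass $\frac12$ spread uniformly over the *grid* $\{i/(2N^2):1\le i\le N^2\}$. Put $p:=n^{-2}$, let $B\in\{0,1\}$ satisfy

$$\mathbb P(B=1\mid\xi_2)=\max\{p,\ \xi_2-\tfrac12\},$$

and set $\xi_3:=(1-\eta)B+\eta\xi_2$. Then $\xi\in\mathcal P$, and its distribution is a line measure on the lines $B=0$ and $B=1$. Every atom of a cluster has at least a quarter of its mass on each line.

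The small tilt makes the value of $\xi_3$ determine the scenario. The tree therefore has exactly $|A_3|$ distinct scenarios, and $|A_3|\le N$. For $b_1(\xi):=\xi_3-p$ and $b_2(\xi):=\xi_3-\xi_2+\frac12$ we have

$$v_{b_1}(\xi)\ge-\eta,\qquad v_{b_2}(\xi)\ge-\eta.\tag{6}$$

Let $A_t$ be $\lambda_t$-balanced, $t=2,3$. We distinguish three cases.

*Case 1: $|A_2|\le n$.* Some interval $(a-w,a+w)\subset[0,\frac12]$ with $w=1/(4n+4)$ contains no point of $A_2$. The function

$$(w-|x-a|)^+=(x-a+w)^--2(x-a)^-+(x-a-w)^-$$

has expectation 0 at $\xi_{{\rm tr},2}$ and at least $cw^2$ at $\xi_2$. Hence one of the three programs with $b(\xi)=\xi_2-a$ or $b(\xi)=\xi_2-a\pm w$ has error at least $c/n^2$.

In the remaining cases $|A_3|\ge|A_2|>n$. Then $A_3$ meets both lines. Otherwise $\Phi(A_3)\ge c$, and Lemma 2.1(b) would give $\lambda_3\ge c$. Since the sum of all losses is at most $C$, this would force $|A_3|\le C$. It follows that $|\xi_{{\rm tr},3}-B|\le\eta$.

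At least half of the grid mass is at distance at least $1/(16N)$ from any given $N$ points, so $\Phi(A_3)\ge cN^{-r}$. Lemma 2.1(b) and (c) now give

$$\lambda_3\ge cN^{-r-1},\qquad\lambda_2,\lambda_3\le Cn^{-r-1},\tag{7}$$

$$\delta:=\mathbb E|\xi_2-\xi_{{\rm tr},2}|\le C\big(\lambda_2^{1/(r+1)}+\lambda_3^{1/(r+1)}\big)\le C/n.$$

*Case 2: $p\lambda_2\le\gamma\lambda_3$, where $\gamma>0$ is a small constant.* Let $k\le N$ be the number of centres of $A_3$ on line 1 above the grid. By Lemma 2.1(c), $k\le2+2(p/\lambda_3)^{1/(r+1)}$, and so

$$k\delta\le C\big(n^{-1}+p^{1/(r+1)}+\gamma^{1/(r+1)}\big).$$

Fix $\gamma$ so that $(k+1)(16\delta+N^{-2})\le\frac18$ for large $N$.

Let $Z$ be the set of nodes in $A_2\cap[0,\frac12]$ that occur together with $B=1$. Only the largest node in $[0,\frac12]$ can serve points of clusters, so $|Z|\le k+1$. Suppose that $\xi_2$ is a grid point, $|\xi_2-\xi_{{\rm tr},2}|\le8\delta$ and $\operatorname{dist}(\xi_2,Z)>8\delta$. Then $\xi_{{\rm tr},2}\in[0,\frac12]\setminus Z$. This happens with probability at least

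$$\tfrac12-\tfrac18-(k+1)(16\delta+N^{-2})\ge\tfrac14.$$

Choosing $x_2=1$ exactly on $[0,\frac12]\setminus Z$ gives $v_{b_1}(\xi_{\rm tr})\le-p/4+\eta$. By (6), the error is at least $c/n^2$.

*Case 3: $p\lambda_2>\gamma\lambda_3$.* By (7) and the choice of $n$, we have $u_{3n^2+1}<\lambda_2\le u_1$. So there is an index $0\le j<3n^2$ with $u_{j+2}<\lambda_2\le u_{j+1}$. For this index,

$$n^{-1/3}u_j<\lambda_2\le n^{-1/6}u_j,\qquad\lambda_3\le Cn^{-2}u_j.\tag{8}$$

Fix a cluster from the family (∗), with parameters $m,z,h$. Let $G_1,\dots,G_4$ be its children at $z+h,\dots,z+4h$, and let $R$ be its pair between $G_2$ and $G_3$.

*The step $t=3$.* Call *blocks* the sets $G_1$, $G_4$, $R$ and the anchors, pairs and children of $G_2$ and $G_3$. Put $H=h/8$ for the first three blocks and $H=h'/8$ for the others. On either line, a block has diameter at most $H$, distance at least $2H$ from the rest of the support, and mass at least $m'/(4n)$. By (8),

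$$\frac{m'}{4n}H^r\ge c\,\frac{u_{j+3}}n=c\,n^{-3/2}u_j>\lambda_3.$$

Lemma 2.1(a) shows that every block is served from within, on both lines. The centres in $G_1$ and $G_4$ shield the blocks between them from all other points. Each of these inner blocks therefore has the same mass under $\nu_2$ as under $\mu$.

The two points of $R$ on a line cannot both be centres, because their losses would be at most $(4\eta)^r<\lambda_3$. By optimality the heavier one is retained. Since $\mathbb P(B=1\mid\xi_2)$ is strictly increasing on the clusters, we obtain on the event $\{\xi_2\in R\}$

$$U_2=z+\tfrac52h-\eta\ \text{ if }B=0,\qquad U_2=z+\tfrac52h+\eta\ \text{ if }B=1.\tag{9}$$

*The step $t=2$.* We have $\nu_2(G_i)(h/8)^r\ge cu_j>\lambda_2$, so each $G_i$ is served from within. A centre in $R$ would have loss at most $(m/n)h^r=u_j/n$. If $G_2$ or $G_3$ contained two centres, their losses would be at most

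$$m'(10h')^r+u_j/n\le Cn^{-1/2}u_j.$$

Both bounds are less than $\lambda_2$ by (8). Thus $R$ contains no centre, and $G_2$ and $G_3$ contain exactly one each.

We show that the centre in $G_2$ is its anchor $a:=z+2h$. The set $V$ served by this centre satisfies $G_2\cap\operatorname{supp}\nu_2\subseteq V\subseteq G_2\cup R$. By optimality, the centre minimizes

$$\varphi(y):=\int_V|x-y|^r\,\nu_2(dx)$$

over $G_2\cap\operatorname{supp}\nu_2$, and this set contains $a$.

Let $r=1$. The parts of $G_2$ on the two sides of $a$ have equal mass, and the anchor has mass $10m'/n>m/n=\nu_2(R)$. So $a$ is the unique median of $\nu_2$ on $V$.

Let $r>1$. The contribution of $R$ to $\varphi$ is at most $u_j/n=o(u_{j+3})$. Hence, uniformly for $|y|\le5$,

$$\varphi(a+yh')=u_{j+3}\big(\psi(y)+o(1)\big),\qquad\psi(y):=\tfrac18\sum_{1\le|k|\le4}|k-y|^r.$$

The function $\psi$ is even and strictly convex, and all points of $G_2$ other than $a$ have $|y|\ge\frac12$. So $a$ is again the unique minimizer.

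In the same way, the centre in $G_3$ is $z+3h$. The boundary between the two cells is thus exactly $z+\frac52h$. By (9),

$$\{\xi_{{\rm tr},2}=a\}=\{\xi_2\in G_2\}\cup\{\xi_2\in R,\ B=0\}.$$

Using the symmetry of $G_2$ and $a\ge\frac34$, we find

$$\mathbb E\big[(B-a+\tfrac12)\,1_{\{\xi_{{\rm tr},2}=a\}}\big]=\int_{G_2}(x-a)\,\mu(dx)-(a-\tfrac12)\,\mathbb P(\xi_2\in R,\ B=0)\le-\frac m{8n}.$$

Choose $x_2=1$ exactly at these nodes $a$, one for each cluster of the family (∗). Then $v_{b_2}(\xi_{\rm tr})\le-c/n^2+\eta$, and (6) completes the proof. □

The proof uses only that no single exchange improves $A_2$ or $A_3$. Theorem 4.3 therefore also holds when the reductions are computed by local search, as proposed in [14], provided the search is run to a local optimum.

## 5 A matching upper bound

### 5.1 Optimal values

We first show that the error is small if the tree rarely anticipates. The first half of the proof is a standard recursion; compare [1, Sect. 3].

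**Lemma 5.1** *Let $\xi\in\mathcal P$, and let $\zeta$ be a finitely valued process in the unit cube on the same probability space. Suppose that each $\zeta^t$, $2\le t<T$, coincides with an $\mathcal F_t(\xi)$-measurable variable outside an event of probability at most $\beta$. Then*

$$e(\xi,\zeta)\le C(\mathbb E|\xi-\zeta|+\beta).$$

*Proof* Let $P_1$ be the distribution of $\xi_2$, and let $\tilde P_t$ be the kernels of $\zeta$. Dynamic programming gives $v(\xi)=\inf_{x_1}f_1(x_1)$, where $f_T:=f$ and

$$f_t(y,x_1,\dots,x_t):=\int\inf_{x_{t+1}}f_{t+1}\big((y,z),x_1,\dots,x_{t+1}\big)\,P_t(y)(dz).$$

The infima are over decisions that extend to a point of $X$. By induction, $f_t$ is $C$-Lipschitz in $y$. Define $\tilde f_t$ in the same way from $\tilde P_t$, and put $\Delta_t(y):=\sup_x|f_t-\tilde f_t|(y,x)$. Then

$$\Delta_t(y)\le C\ell_1(P_t(y),\tilde P_t(y))+\int\Delta_{t+1}(y,z)\,\tilde P_t(y)(dz).$$

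Consequently, $e(\xi,\zeta)\le C\sum_{t=1}^{T-1}\mathbb E\,\ell_1(P_t(\zeta^t),\tilde P_t(\zeta^t))$.

By Kantorovich duality, the $t$-th summand equals

$$\mathbb E\Big[g_{\zeta^t}(\zeta_{t+1})-\int g_{\zeta^t}\,dP_t(\zeta^t)\Big]$$

for suitable 1-Lipschitz functions $g_y$ with $g_y(0)=0$. Set $g_y:=0$ if $y$ is not a value of $\zeta^t$. Replace $\zeta_{t+1}$ by $\xi_{t+1}$ and $P_t(\zeta^t)$ by $P_t(\xi^t)$, and replace the subscript of $g$ by the $\mathcal F_t(\xi)$-measurable variable. The expectation changes by at most $C(\mathbb E|\xi-\zeta|+\beta)$ and becomes zero. □

This yields for the forward algorithm the rate that is familiar from quantization trees [13].

**Corollary 5.2** *For finitely valued $\xi\in\mathcal P$ and $\hat\xi=\xi$, the forward construction with exact reduction can produce a tree with at most $N$ scenarios and $e(\xi,\xi_{\rm tr})\le CN^{-1/(d(T-1))}$.*

*Proof* The forward construction splits each node of stage $t-1$ by reducing the conditional distribution of $\xi_t$ on that node. Retain at most $k=\lfloor N^{1/(T-1)}\rfloor$ centres each time. Comparison with a cubic partition gives $\|\xi-\xi_{\rm tr}\|_r\le Ck^{-1/d}$. By induction, $\xi_{\rm tr}^t$ is a function of $\xi^t$, so Lemma 5.1 applies with $\beta=0$. □

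### 5.2 Mass near cell boundaries

Let $\partial_\tau A$ be the set of points within distance $\tau$ of a point that has two nearest centres in $A$. For $r>1$, optimal quantizers with unrestricted centres put no mass on the cell boundaries themselves [4, Theorem 4.2]. Quantitative margin conditions are discussed in [11]. In our setting, Example 4.1 shows that the boundary mass can be large at any given scale. The next result shows that it is small on most scales, for every measure.

**Proposition 5.3** *Let $\nu$ be a finitely supported probability measure on $[0,1]^D$. Let $S\ge J\ge J_0(D,r)$ be integers, and put $\tau:=2^{-3(D+1)S}$. If $A_s$ is $2^{-s}$-balanced for $S<s\le S+J$, then*

$$\sum_{s=S+1}^{S+J}\nu(\partial_\tau A_s)\le C\log J.$$

*Proof* *Step 1: every bisector has mass beside it.* Let $A$ be $\lambda$-balanced, and let $V_a$ be the set of support points served by $a$. Cover $\{x\in V_a:H\le|x-a|<2H\}$ by $C$ subsets of diameter at most $H/2$. By Lemma 2.1(a), its mass is at most $C\lambda H^{-r}$. Summing over annuli gives

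$$\int_{V_a\cap\{|x-a|\ge H\}}|x-a|^{r-1}\,\nu(dx)\le C\lambda/H.\tag{10}$$

Let $a'\ne a$ be another centre, let $\rho:=|a-a'|$, and let $\Pi$ be their bisecting hyperplane. The loss of $a$ is at least $\lambda$, and $|x-a'|-|x-a|\le\min\{\rho,2\operatorname{dist}(x,\Pi)\}$. Hence

$$\lambda\le r\int_{V_a}\min\{\rho,2\operatorname{dist}(x,\Pi)\}\,(|x-a|+\rho)^{r-1}\,\nu(dx).$$

Let $\gamma\le\frac14$. By (10), the points with $|x-a|>\rho/\gamma$ contribute at most $C\gamma\lambda$. So do the points with $\operatorname{dist}(x,\Pi)<\gamma\rho$, since they satisfy $|x-a|\ge\rho/4$. Fix $\gamma=\gamma(D,r)$ so that these two contributions total at most $\lambda/2$. Then

$$W(a,a'):=\{x\in V_a:\ |x-a|\le\rho/\gamma,\ \operatorname{dist}(x,\Pi)\ge\gamma\rho\}\quad\text{satisfies}\quad\nu(W(a,a'))\ge c\lambda\rho^{-r}.\tag{11}$$

In particular, $\rho\ge c\lambda^{1/r}$. The sets $V_a$ are disjoint. So, with $\rho_a:=\operatorname{dist}(a,A\setminus\{a\})$,

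$$\sum_{a\in A}\lambda\rho_a^{-r}\le C.\tag{12}$$

*Step 2: boxes.* For a half-open dyadic cube $Q$, let $h_Q$ be its side length and $3Q$ the concentric cube of side $3h_Q$. For $x\in\operatorname{supp}\nu$, let $Q_s(x)$ be the largest dyadic cube $Q\ni x$ with $\nu(3Q)h_Q^r\le2^{-s}$. We call $(s,Q_s(x))$ a *box*. Since $Q_{s+1}(x)\subseteq Q_s(x)$, the boxes form a forest, and each $x$ determines a path of length $J$ in it. A box $(s,Q)$ has $h_Q\ge2^{-2S-1}$. Its *weight* is

$$\omega(s,Q):=2^{-s}h_Q^{-r}\ge\nu(3Q).$$

Apply Lemma 2.1(a) to the support points in $3\hat Q$, where $\hat Q$ is the dyadic parent of $Q$. By maximality of $Q$, this gives $\operatorname{dist}(x,A_s)\le18\sqrt D\,h_Q$ on $Q$. The *centres of the box* are the points of $A_s$ within distance $20\sqrt D\,h_Q$ of $Q$. Let $n(s,Q)$ be their number. If $x\in Q\cap\partial_\tau A_s$, then $x$ is within distance $\tau$ of the bisector of two centres of the box.

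If $n(s,Q)\ge2$, each centre $a$ of the box has $\rho_a\le Ch_Q$. For fixed $s$, a point $a$ is a centre of at most $C$ boxes of each side length. Summing a geometric series and using (12), we obtain for every $s$

$$\sum_{Q:\ n(s,Q)\ge2}n(s,Q)\,\omega(s,Q)\le C.\tag{13}$$

Call a box *regular* if $2\le n(s,Q)\le J$. By (13), the boxes with $n(s,Q)>J$ carry mass at most $C/J$ for each $s$, and all regular boxes together have weight at most $CJ$.

*Step 3: a packing estimate.* Let $F$ be an affine subspace. A regular box $(s,Q)$ is *$F$-active* if $\operatorname{dist}(F,Q)\le h_Q$ and the box has centres $a\ne a'$ such that

$$\operatorname{dist}(y,F)\ge\tfrac\gamma2|a-a'|\qquad\text{for all }y\in W(a,a').$$

Here $W$ is formed with $A_s$. We claim that for every box $(s_0,Q_0)$,

$$\sum\omega(s,Q)\le C_1\,\omega(s_0,Q_0),\tag{14}$$

where the sum is over the $F$-active boxes in the subtree rooted at $(s_0,Q_0)$ and $C_1=C_1(D,r)\ge2$.

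For an $F$-active box, all points of $W(a,a')$ lie within distance $C_0h_Q$ of both $Q$ and $F$, where $C_0=C_0(D,r)$. Thus (11) gives $\omega(s,Q)\le C\,I(Q)$, where

$$I(Q):=\int_{\{\operatorname{dist}(y,Q)\le C_0h_Q,\ \operatorname{dist}(y,F)\le C_0h_Q\}}\Big(\frac{\operatorname{dist}(y,F)}{h_Q}\Big)^r\nu(dy).$$

For a fixed cube $Q$, the terms of (14) decrease geometrically in $s$. Their sum is therefore at most $CI(Q)$, and also at most $2^{1-s_0}h_Q^{-r}$. We use the second bound for the boundedly many cubes $Q\subseteq Q_0$ with $C_0h_Q\ge h_{Q_0}$. They contribute at most $C\omega(s_0,Q_0)$.

For the other cubes, the domain of integration lies in $3Q_0$. A fixed point $y$ belongs to at most $C$ domains for each side length, and only for side lengths at least $\operatorname{dist}(y,F)/C_0$. The integrands thus sum to at most $C$. These cubes contribute at most $C\nu(3Q_0)\le C\omega(s_0,Q_0)$, which proves (14).

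We iterate (14) in the manner of John and Nirenberg [10]. Let $\sigma_k$ be the total weight of those boxes in the subtree that are the $k$-th $F$-active box on the path from $(s_0,Q_0)$. Put $\Sigma_k:=\sum_{l\ge k}\sigma_l$. By (14), $\Sigma_1\le C_1\omega(s_0,Q_0)$ and $\Sigma_k\le C_1\sigma_k$. Hence $\Sigma_{k+1}\le(1-1/C_1)\Sigma_k$. The points of $Q_0$ whose paths contain at least $L$ $F$-active boxes from $s_0$ onwards therefore have mass at most

$$\sigma_L\le C_1(1-1/C_1)^{L-1}\,\omega(s_0,Q_0).\tag{15}$$

*Step 4: each point uses few subspaces.* Fix $x\in\operatorname{supp}\nu$. Let $s_1<\dots<s_{m(x)}$ be those $s$ for which $x\in\partial_\tau A_s$ and $(s,Q_s(x))$ is regular. For each $i$, choose a bisector $\Pi_i$ of two centres of that box with $\operatorname{dist}(x,\Pi_i)\le\tau$, and let $w_i$ be its unit normal.

Put $\vartheta:=2^{-3S}$, so that $\tau=\vartheta^{D+1}$. Call $i$ a *pivot* if $w_i$ has distance greater than $\vartheta$ from the span of the normals of the earlier pivots. The index 1 is a pivot, and there are at most $D$ pivots. Let $F_i$ be the intersection of the hyperplanes of the pivots up to $i$.

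The matrix of the normals of these pivots has singular values at most $\sqrt D$, whose product is at least $\vartheta^D$. Its least singular value is thus at least $c\vartheta^D$, and

$$\operatorname{dist}(x,F_i)\le C\tau\vartheta^{-D}=C\vartheta.$$

The vector $w_i$ is within distance $\vartheta$ of its projection onto the normal space of $F_i$. For all $y\in[0,1]^D$ it follows that

$$\operatorname{dist}(y,\Pi_i)\le\tau+|\langle w_i,y-x\rangle|\le\operatorname{dist}(y,F_i)+C\vartheta.$$

All side lengths of boxes and all distances between two centres of the same $A_s$ are at least $c2^{-2S}$. If $J_0$ is large enough, the definition of $W$ now shows that the box $(s_i,Q_{s_i}(x))$ is $F_i$-active.

Suppose that $m(x)\ge DL$. Then there is a pivot $i$ such that the path of $x$ contains at least $L$ $F_i$-active boxes from $s_i$ onwards. The subspace $F_i$ is an intersection of at most $D$ bisectors belonging to regular boxes on the path down to $(s_i,Q_{s_i}(x))$. There are at most $J^3$ such bisectors. Given that box, there are thus at most $J^{3D}$ possibilities for $F_i$.

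Summing (15) over all regular boxes and these subspaces gives

$$\nu\{m\ge DL\}\le CJ^{3D+1}(1-1/C_1)^L.$$

This is at most $1/J$ for a suitable $L\le C\log J$. Adding the mass of the boxes with $n(s,Q)>J$, we conclude that

$$\sum_s\nu(\partial_\tau A_s)\le C+\int m\,d\nu\le C+DL+1\le C\log J.\qquad\square$$

### 5.3 Choice of the tolerances

The following theorem, together with Theorem 4.3, proves (2). It does not require $\hat\xi$ to be adapted to the filtration of $\xi$.

**Theorem 5.4** *Let $N$ be sufficiently large and $\xi\in\mathcal P$. Let $\hat\xi$ be a finitely valued process in the unit cube with $\|\xi-\hat\xi\|_r\le1/N$. Fix any rule for choosing among optimal sets of a given cardinality and for breaking ties. Then there are positive tolerances, depending on $\hat\xi$, for which the backward construction with exact reduction yields a tree with at most $N$ scenarios and*

$$e(\xi,\xi_{\rm tr})\le C\,\frac{\log\log N}{\log N}.$$

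*Proof* Put $D:=d(T-1)$ and $K:=\lceil(r+D)(3D+4)\rceil$. Let

$$S_t:=K^{t-2}J,\qquad\tau_t:=2^{-3(D+1)S_t},$$

where $J$ is the largest integer with $2^{3S_T}\le N$. Then $J$ is of order $\log N$. We regard each $\nu_t$ as a measure on $[0,1]^D$ and choose the tolerances in the order $t=T,\dots,2$.

Given $\nu_t$ and $S_t<s\le S_t+J$, take the cardinality of a minimizer of $\Phi(A)+2^{-s}|A|$. Let $A^{(s)}$ be the optimal set of this cardinality chosen by the rule. It is also a minimizer, and is therefore $2^{-s}$-balanced. Comparison with a partition into $k^D$ cubes, $k=\lceil2^{s/(r+D)}\rceil$, gives

$$\Phi(A^{(s)})+2^{-s}|A^{(s)}|\le C2^{-sr/(r+D)}.$$

By Proposition 5.3, one of these sets, which we call $A_t$, satisfies

$$\nu_t(\partial_{\tau_t}A_t)\le\frac{C\log J}J,\qquad\|U_t-Y_t\|_r\le C2^{-S_t/(r+D)},\qquad|A_t|\le C2^{2S_t}\le N.$$

The optimal value of $\Phi$ decreases strictly with the cardinality until it reaches zero. So exact reduction returns $A_t$ for a suitable positive $\varepsilon_t$.

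For $t<T$, the triangle inequality and the choice of $K$ give

$$\mathbb E|U_t-\xi^t|\le N^{-1}+C2^{-S_{t+1}/(r+D)}\le C\tau_t2^{-J}.$$

Outside an event of probability $C\log J/J$ we therefore have $|U_t-\xi^t|\le\tau_t$ and $U_t\notin\partial_{\tau_t}A_t$. In that case the nearest centre is unique and constant on the ball of radius $\tau_t$ around $U_t$. Hence $Y_t$ is the centre nearest to $\xi^t$.

Since $\xi_{\rm tr}^t$ is a function of $Y_t$, Lemma 5.1 applies with $\beta=C\log J/J$. Finally, (3) gives $\mathbb E|\xi-\xi_{\rm tr}|\le N^{-1}+C2^{-J/(r+D)}$, which is of smaller order. □

## 6 Conclusions

The $L_r$-estimates of [8] and the stability theory of [9] are not affected by our results. What fails is the claim that a backward tree inherits the information structure of its input. With the geometric rule, optimal values need not converge. With exact reduction, no positive tolerances fixed in advance give a uniform guarantee on $\mathcal P$. The best data-dependent tolerances give exactly the order $\log\log N/\log N$, whereas the forward construction has a polynomial rate.

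The lower bound is a worst-case statement, and its process depends on $N$. We have proved it for exact and locally optimal reductions. For the two greedy heuristics we have proved only the failure of convergence in Sect. 3, and their best rate remains open.

## References

1. Backhoff, J., Bartl, D., Beiglböck, M., Wiesel, J.: Estimating processes in adapted Wasserstein distance. Ann. Appl. Probab. **32**, 529–550 (2022)
2. Bruneel, R., Schuurmans, M., Patrinos, P.: Regret-based scenario-tree construction for multistage stochastic programs with deterministic constraints. arXiv:2610.32700 (2026)
3. Dupačová, J., Gröwe-Kuska, N., Römisch, W.: Scenario reduction in stochastic programming: an approach using probability metrics. Math. Program. **95**, 493–511 (2003)
4. Graf, S., Luschgy, H.: Foundations of Quantization for Probability Distributions. Lecture Notes in Mathematics, vol. 1730. Springer, Berlin (2000)
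5. Graf, S., Luschgy, H., Pagès, G.: The local quantization behavior of absolutely continuous probabilities. Ann. Probab. **40**, 1795–1828 (2012)
6. Gröwe-Kuska, N., Heitsch, H., Römisch, W.: Scenario reduction and scenario tree construction for power management problems. IEEE Bologna Power Tech Proceedings (2003)
7. Heitsch, H., Römisch, W.: Scenario reduction algorithms in stochastic programming. Comput. Optim. Appl. **24**, 187–206 (2003)
8. Heitsch, H., Römisch, W.: Scenario tree modeling for multistage stochastic programs. Math. Program. **118**, 371–406 (2009)
9. Heitsch, H., Römisch, W., Strugarek, C.: Stability of multistage stochastic programs. SIAM J. Optim. **17**, 511–525 (2006)
10. John, F., Nirenberg, L.: On functions of bounded mean oscillation. Commun. Pure Appl. Math. **14**, 415–426 (1961)
11. Levrard, C.: Quantization/clustering: when and why does k-means work? arXiv:1801.03742 (2018)
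12. Pflug, G.Ch., Pichler, A.: A distance for multistage stochastic optimization models. SIAM J. Optim. **22**, 1–23 (2012)
13. Pflug, G.Ch., Pichler, A.: Approximation of multistage stochastic processes. arXiv:2611.35763 (2026)
14. Rujeerapaiboon, N., Schindler, K., Kuhn, D., Wiesemann, W.: Scenario reduction revisited: fundamental limits and guarantees. Math. Program. **191**, 207–242 (2022)
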